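# The Exact Error Exponent of Boosting with Read-Once Branching Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martingale boosting combines weak hypotheses in a read-once branching program. For every fixed advantage $0<\gamma<1/2$, we show that the least error such a program can guarantee with $S$ nodes is $\exp(-\sqrt{\kappa_\gamma S}+O(\log S))$, where
$$\kappa_\gamma=\max_{\theta>0}\ -4\theta\ln(\cosh\theta-2\gamma\sinh\theta).$$
This holds for two-sided weak learners, and for standard ones if a node may choose at random between two weak hypotheses. The lower bound comes from an exact inequality: an explicit measure of the quality of a test is subadditive over the nodes of a program. The same inequality gives an analogue of Chernoff's theorem, with program size in place of sample size, for any two distributions with finite relative entropies. It also gives the exact error exponent for distinguishing two fixed nondegenerate coins with $n$ tosses and a time-varying $w$-state machine, when $\log n\ll w\ll n$.

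## 1 Introduction

A boosting algorithm [21] must decide how to combine its weak hypotheses. Most take a vote. Another family divides the data according to the predictions made so far and learns a separate hypothesis on each part. This yields a decision tree [15] or, when parts are merged, a branching program [18]. Branching programs gave the first boosters with optimal accuracy under random classification noise [14]. The martingale booster of Long and Servedio [16] is a particularly simple example.

For voting, the best rate at which the error can fall is known. With $T$ hypotheses of advantage $\gamma$, Freund's Boost-by-Majority [11] has error at most $(1-4\gamma^2)^{T/2}$. The exponent is the Chernoff information [7] between two coins, and independent weak hypotheses allow nothing better.

For branching programs the corresponding question has been open. The programs of [18, 16] use $O(\gamma^{-4}\log^2(1/\epsilon))$ nodes to reach error $\epsilon$, and early stopping easily saves a factor of $1/\gamma$. Chernoff's argument says little about whether this is best possible, since it counts only the hypotheses along one path. A program must also spend nodes on remembering what those hypotheses said.

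**1.1 Our contribution** We identify the quantity that replaces Chernoff information when every node is paid for. For a test with false positive rate $\alpha$ and false negative rate $\beta$, let
$$f_\alpha(s)=\ln(1-\alpha+\alpha e^s),\qquad \kappa(\alpha,\beta)=\sup_{s,t\ge0}\ \big[\,st-t f_\alpha(s)-s f_\beta(t)\,\big].\tag{1}$$
Suppose a branching program has binary tests that are independent given the label, with rates $(\alpha_v,\beta_v)$ at node $v$, oriented so that $\alpha_v+\beta_v\le1$. We prove that its own error rates $(\epsilon_0,\epsilon_1)$ satisfy
$$\kappa(\epsilon_0,\epsilon_1)\ \le\ \sum_v\kappa(\alpha_v,\beta_v).\tag{2}$$
The graph is arbitrary and there is no error term. For small errors the left side is asymptotic to $\ln(1/\epsilon_0)\ln(1/\epsilon_1)$.

A modification of martingale boosting meets (2) asymptotically, for every $\alpha,\beta>0$ with $\alpha+\beta<1$. In the symmetric case we get explicit bounds. Let $S$ be the optimal size of a read-once program for boosting two-sided advantage $\gamma$ to error $\epsilon\le1/4$ on each class. With $L=\ln(1/\epsilon)$ and $\lambda=\ln\frac{1+2\gamma}{1-2\gamma}$,
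$$L-\ln4\ \le\ \sqrt{\kappa_\gamma S}\ \le\ L+\ln L+3+6\lambda.\tag{3}$$
The same bounds hold for a standard weak learner when a node may mix two hypotheses. For example, as $\epsilon\to0$ the full grid of [16] needs about $24L^2$ nodes at $\gamma=1/4$ and about $1200L^2$ at $\gamma=1/10$. The optimal sizes are about $2.7L^2$ and $51L^2$.

Inequality (2) extends to multiway branching, and it has two consequences for hypothesis testing.

- For any $P\ne Q$ with both relative entropies finite, the best program of size $S$ that draws a fresh sample at each node has error $\exp(-(1+o(1))\sqrt{\kappa(P,Q)S})$. Here a $d$-way node has size $d-1$, and $\kappa(P,Q)$ is the supremum of (1) over tests of one sample.
- For two fixed distinct coins with biases in $(0,1)$, the best time-varying machine with $w$ states and $n$ tosses has error $\exp(-(1+o(1))\sqrt{\kappa(P,Q)\,nw})$, whenever $\log n\ll w\ll n$.

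**1.2 Organization** Section 3 describes the booster and discusses earlier work. Section 4 analyzes it with a two-sided weak learner, and Section 5 proves (2) and the matching lower bound. Section 6 treats standard weak learners and noise. Section 7 gives the results on hypothesis testing. Elementary properties of $\kappa$ are proved in Appendix A.

## 2 Preliminaries

Let $c:X\to\{0,1\}$ be the target and $\mathcal D$ a distribution on $X$. We write $\mathcal D^+$ and $\mathcal D^-$ for $\mathcal D$ conditioned on $c=1$ and on $c=0$. The *error rates* of a hypothesis $h$ are $\Pr_{\mathcal D^-}[h=1]$ and $\Pr_{\mathcal D^+}[h=0]$, in that order. The rate on a class of mass zero is taken to be zero. Hypotheses may be randomized, with fresh coins at each evaluation.

**Definition 1.** *An $(\alpha,\beta)$-weak learner returns, on any distribution, a hypothesis with error rates at most $\alpha$ and $\beta$. A two-sided weak learner with advantage $\gamma$ is a $(\frac12-\gamma,\frac12-\gamma)$-weak learner. A standard weak learner with advantage $\gamma$ returns a hypothesis with overall error at most $\frac12-\gamma$.*

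As in Sections 4 and 5 of [16], we assume that the booster can obtain probabilities exactly. This is the case when $\mathcal D$ is the empirical distribution of a training set.

A *program* is a finite directed acyclic graph with a designated root and with sinks labeled 0 or 1. Its *size* is $\sum_v(d_v-1)$, where $v$ ranges over the internal nodes and $d_v$ is the out-degree. For a binary program this is the number of internal nodes.

Boosters output binary programs. Each node is labeled with a weak hypothesis, or with a random choice among weak hypotheses and constants. (The booster for standard weak learners in [16] also uses labels of the second kind.) The program is *read-once* if no hypothesis returned by the weak learner is used at two nodes of one path. A booster that makes separate calls for each node has this property.

For distributions $P$ and $Q$ on a common space, define
$$\kappa(P,Q)=\sup_E\ \kappa\big(Q(E),\,1-P(E)\big),$$
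where $E$ ranges over events.

**Lemma 1.**

(a) *On $[0,1]^2$, $\kappa$ is convex and is nonincreasing in each argument. It vanishes exactly when $\alpha+\beta\ge1$.*

(b) *If $\alpha=e^{-L_0}$ and $\beta=e^{-L_1}$, then $L_0L_1-(L_0+L_1)\ln2\le\kappa(\alpha,\beta)\le L_0L_1$. When $\alpha+\beta<1$, the supremum in (1) is attained at some $s,t>0$ if $\alpha\beta>0$, and is infinite if $\alpha\beta=0$.*

(c) *Let $0<\gamma<\frac12$ and $q=\frac12-\gamma$. Then $\kappa(q,q)=\kappa_\gamma$. Any maximizer has $s=t<2\lambda$ and $f_q(s)-qs\le\kappa_\gamma/s\le s$. Moreover $\kappa_\gamma\ge16\gamma^3$, and $\kappa_\gamma=\frac{512}{27}\gamma^3+O(\gamma^5)$ as $\gamma\to0$.*

(d) *If $\mathrm{KL}(P\|Q)$ and $\mathrm{KL}(Q\|P)$ are finite, then so is $\kappa(P,Q)$.*

## 3 The shape of the optimal program

Martingale boosting uses a triangular grid. An example is at node $v_{i,j}$ if $i$ of the first $j$ hypotheses it met predicted 1. Our booster, `RaceBoost`, keeps a parallelogram inside this grid. Two of its sides push examples back in, and the other two stop them.

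Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $(s,t)$ attain $\kappa=\kappa(\alpha,\beta)$. Write
$$f=f_\alpha(s),\qquad g=f_\beta(t),\qquad\varphi=f/s,\qquad\psi=1-g/t.$$
Since $\kappa=st(\psi-\varphi)$, we have $0<\varphi<\psi<1$. Node $v_{i,j}$ has two *scores*,
$$a=s(i-\varphi j),\qquad b=t(\psi j-i).$$
These measure the evidence for label 1 and for label 0. Given thresholds $A,B>0$, the program is defined as follows.

1. Layer $j$ consists of the nodes $v_{i,j}$ with $\lfloor\varphi j\rfloor\le i\le\lceil\psi j\rceil$. The root is $v_{0,0}$.
2. A node with $a\ge A$ is a sink labeled 1. Any other node with $b\ge B$ is a sink labeled 0.
3. Each remaining node $v_{i,j}$ is labeled with a hypothesis $h_{i,j}$. It sends $x$ to the node of layer $j+1$ whose index is nearest to $i+h_{i,j}(x)$.

In layer $j$ we have $ta+sb=\kappa j$. Hence every node in layer
$$T=\lceil(tA+sB)/\kappa\rceil$$
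is a sink, and the program ends there. The hypotheses are learned layer by layer. To obtain $h_{i,j}$, we run the weak learner on $\mathcal D$ conditioned on reaching $v_{i,j}$.

**3.1 Relation to previous work** The grid, the two-sided learner and the view of an example as a random walk are due to Long and Servedio [16]. Their adaptive booster [17] also stops examples that stray far from the origin. A score that is prevented from drifting below zero is Page's cumulative sum statistic [20], so `RaceBoost` can be viewed as a race between two such statistics. Its particular features are the choice of $(s,t)$ and the resulting placement of the four sides.

A product of two error exponents appears in Moore and Shannon's length-times-width bound for relay networks [19]. Boppana [2] and Dubiner and Zwick [10] proved amplification bounds of the right order for read-once formulas.

Branching programs with independent tests have been studied under the name of the *coin problem*. Brody and Verbin [6] treated small width, and Braverman, Garg and Woodruff [3] proved that bias $n^{-1/2}$ requires polynomial width. The closest result is due to Braverman, Garg and Zamir [4]. They showed that, for constant error, the transition from logarithmic to polynomial width occurs at bias $n^{-1/3}$. The cubic dependence on small $\gamma$ is thus already visible in their work. The potential in our lower bound sorts nodes by acceptance probability. It is related to the sum of pairwise differences that Braverman, Rao, Raz and Yehudayoff [5] use for regular programs.

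Testing with finite memory goes back to Cover [8] and to Hellman and Cover [13]. Cover, Freedman and Hellman [9] studied the structure of optimal rules for finite samples; see [1] for a survey. We know of no earlier determination of the exponents in Section 1.1 for any pair of nondegenerate coins.

The read-once condition matters. Programs that reread their inputs can compute a majority with nearly linear size [22], and our lower bound does not cover the rereading of deterministic hypotheses.

## 4 Analysis with a two-sided weak learner

The analysis has two parts. In the plane of scores, each node occupies a cell of area $\kappa$, and this bounds the size. On a negative example $e^a$ does not grow in expectation, apart from the effect of the sides, and this bounds the error.

Let $H(z)=e^z-z-1$ for $z\ge0$, and $H(z)=0$ for $z<0$.

**Theorem 1.** *Given an $(\alpha,\beta)$-weak learner,* `RaceBoost` *constructs a program of size at most $(A+2s)(B+2t)/\kappa$ whose error rates satisfy*
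$$\epsilon_0\le\frac{T(f-\alpha s)}{H(A)},\qquad\epsilon_1\le\frac{T(g-\beta t)}{H(B)}.$$
*If further nodes are turned into sinks during the construction, these bounds still hold for the probabilities of reaching an original sink with the wrong label.*

*Proof.* Before the adjustment to the nearest index in rule 3, a prediction of 1 adds $u_1=(s-f,-g)$ to the scores. A prediction of 0 adds $u_0=(-f,t-g)$. Node $v_{i,j}$ has score vector $iu_1+(j-i)u_0$, and
$$\det(u_1,u_0)=(s-f)(t-g)-fg=\kappa.$$
Attach to each internal node the translate of $[0,1)u_1+[0,1)u_0$ by its score vector. These cells are disjoint. Each has area $\kappa$, horizontal extent $s$ and vertical extent $t$. Internal nodes satisfy $-s<a<A$ and $-t<b<B$, so all the cells fit in a rectangle with sides $A+2s$ and $B+2t$. This proves the size bound.

Now draw $x$ from $\mathcal D^-$, and let $a_j$ be its first score after $j$ steps. The score stays fixed once a sink is reached. The adjustment in rule 3 never increases $H(a)$: lowering the index lowers $a$, and raising it leads to a node with $a\le0$.

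Condition on $x$ being at a given internal node with first score $a$, and put $z=\max(a,0)$. The prediction is 1 with probability at most $\alpha$. Since $H$ is nondecreasing and $H(y)\le e^y-y-1$ for all $y$, the conditional expectation of $H(a_{j+1})$ is at most
$$\begin{aligned}
\alpha H(z+s-f)+(1-\alpha)H(z-f)&\le e^{z-f}(1-\alpha+\alpha e^s)-(z+\alpha s-f)-1\\
&=H(a)+f-\alpha s.
\end{aligned}$$
Jensen's inequality gives $f-\alpha s\ge0$, so the same bound holds at a sink. Therefore $\mathbf E[H(a_T)]\le T(f-\alpha s)$. An example that ends at an original sink labeled 1 has $a_T\ge A$, and Markov's inequality gives the bound on $\epsilon_0$.

For $x$ drawn from $\mathcal D^+$, apply the same argument to $b$, with $(\beta,t,g)$ in place of $(\alpha,s,f)$. ∎

## 5 A matching lower bound

**5.1 An inequality for all programs** Consider any program in which each internal node $v$ carries two distributions $P_v,Q_v$ on its outgoing edges. The *$P$-walk* leaves each node $v$ along an edge drawn independently from $P_v$, and the *$Q$-walk* uses $Q_v$. Starting from the root, let $\epsilon_0$ be the probability that the $Q$-walk outputs 1. Let $\epsilon_1$ be the probability that the $P$-walk outputs 0.

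The idea is to use the two walks in opposite directions. Working backward from the sinks under $Q$ gives each node a position on a line. We then move probability forward under $P$, and track the area under a logarithm of its distribution function on that line.

**Theorem 2.** *Every such program satisfies*
$$\kappa(\epsilon_0,\epsilon_1)\le\sum_v(d_v-1)\,\kappa(P_v,Q_v).$$

*Proof.* Fix $s,t>0$. For each node $v$ define
$$a(v)=\ln\mathbf E\big[e^{s\cdot\text{output}}\big],$$
where the expectation is over the $Q$-walk started at $v$. Then $a(v)\in[0,s]$. Sinks have $a=0$ or $a=s$ according to their label, and the root has $a=f_{\epsilon_0}(s)$. At an internal node, $e^{a(v)}$ is the $Q_v$-average of $e^a$ over the children.

For a distribution $\mu$ on the nodes, let
$$\Phi(\mu)=\int_0^s\ln\Big(1+(e^t-1)\,\mu\{u:a(u)\le z\}\Big)\,dz.$$
Start with all the mass at the root. Process the internal nodes in topological order, moving the mass at $v$ to its children according to $P_v$. At the end, $\mu$ is the distribution of the sink reached by the $P$-walk. Initially $\Phi=t(s-f_{\epsilon_0}(s))$, and finally $\Phi=sf_{\epsilon_1}(t)$. So the total decrease in $\Phi$ is
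$$st-tf_{\epsilon_0}(s)-sf_{\epsilon_1}(t).\tag{4}$$
We show that processing $v$ decreases $\Phi$ by at most $(d_v-1)\kappa(P_v,Q_v)$.

Let $\mu$ be the distribution just before this step. Put
$$M=(e^t-1)\mu(v),\qquad N(z)=1+(e^t-1)\,\mu\{u\ne v:a(u)\le z\}.$$
Let $F(z)$ be the $P_v$-probability of moving to a child with $a\le z$. The decrease is
$$\int_0^s\ln\frac{N(z)+M\cdot\mathbf 1[z\ge a(v)]}{N(z)+MF(z)}\,dz.$$
For $z\ge a(v)$, the integrand is nonincreasing in $N(z)$, and $N(z)\ge N(a(v))$. For $z<a(v)$, it is nondecreasing in $N(z)$, and $N(z)\le N(a(v))$. In both cases, replacing $N(z)$ by $N(a(v))$ can only increase it. With $\tau=\ln(1+M/N(a(v)))$, the decrease is therefore at most
$$\int_0^s\Big(\tau\cdot\mathbf 1[z\ge a(v)]-f_{F(z)}(\tau)\Big)\,dz.\tag{5}$$

Number the $d=d_v$ outgoing edges so that their heads have positions $a_1\le\dots\le a_d$. For $1\le k<d$, let $E_k$ be the set of edges numbered above $k$, and put
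$$\sigma_k=a_{k+1}-a_k,\qquad\alpha_k=Q_v(E_k),\qquad\beta_k=1-P_v(E_k).$$
We have $a(v)\in[a_1,a_d]$, so the integrand in (5) vanishes outside this interval. Also $F=\beta_k$ on $[a_k,a_{k+1})$. Thus (5) equals
$$\tau\,(a_d-a(v))-\sum_k\sigma_kf_{\beta_k}(\tau).\tag{6}$$

The functions $e^{\sigma_k\mathbf 1_{E_k}}$ are positive and nondecreasing in the edge number. By Chebyshev's association inequality, the expectation of their product is at least the product of their expectations. Hence
$$a(v)-a_1=\ln\mathbf E_{Q_v}\prod_ke^{\sigma_k\mathbf 1_{E_k}}\ge\sum_kf_{\alpha_k}(\sigma_k).$$
Since $a_d-a_1=\sum_k\sigma_k$, expression (6) is at most
$$\sum_{k=1}^{d-1}\big[\sigma_k\tau-\tau f_{\alpha_k}(\sigma_k)-\sigma_kf_{\beta_k}(\tau)\big]\le\sum_{k=1}^{d-1}\kappa(\alpha_k,\beta_k)\le(d-1)\,\kappa(P_v,Q_v).$$
Summing over $v$ bounds (4). Taking the supremum over $s$ and $t$ completes the proof. ∎

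At a binary node with rates $\alpha_v+\beta_v\le1$, Lemma 1(a) gives $\kappa(P_v,Q_v)=\kappa(\alpha_v,\beta_v)$. This proves (2). A node with $P_v=Q_v$ contributes nothing, so the bound survives even if random routing is free.

**5.2 The optimal size** Let $S(\alpha,\beta;\epsilon_0,\epsilon_1)$ be the least $S$ for which some booster has the following guarantee. For every target, distribution and $(\alpha,\beta)$-weak learner, it outputs a read-once program of size at most $S$ with error rates at most $\epsilon_0$ and $\epsilon_1$. We place no limit on its running time or on its number of calls.

**Theorem 3.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$, and write $L_i=\ln(1/\epsilon_i)$.*

(i) *For all $\epsilon_0,\epsilon_1\in(0,1)$, we have $S(\alpha,\beta;\epsilon_0,\epsilon_1)\ge\kappa(\epsilon_0,\epsilon_1)/\kappa(\alpha,\beta)$.*

(ii) *Fix $\alpha,\beta$, and let $L_0,L_1\to\infty$ with $\ln L_0=o(L_1)$ and $\ln L_1=o(L_0)$. Then*
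$$S(\alpha,\beta;\epsilon_0,\epsilon_1)=(1+o(1))\,\frac{L_0L_1}{\kappa(\alpha,\beta)}.$$

(iii) *For all $0<\gamma<\frac12$ and $0<\epsilon\le\frac14$, the size $S=S(\frac12-\gamma,\frac12-\gamma;\epsilon,\epsilon)$ satisfies (3).*

*Proof.* (i) Take any target and distribution for which both classes have positive mass. Let the weak learner always return an independent noisy copy of the label, which turns 0 into 1 with probability $\alpha$ and 1 into 0 with probability $\beta$. This answer is valid on every distribution.

In the final program, positive and negative examples follow walks as in Section 5.1. The rates at each node lie in the convex hull of $(\alpha,\beta)$, $(0,1)$ and $(1,0)$. By Lemma 1(a), each node contributes at most $\kappa(\alpha,\beta)$ to (2). The claim follows from the monotonicity of $\kappa$.

(ii) The lower bound follows from (i) and Lemma 1(b). For the upper bound, use Theorem 1 with
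$$A=L_0+2\ln(L_0+L_1),\qquad B=L_1+2\ln(L_0+L_1).$$
Then $T=O(L_0+L_1)$, so the error rates are $O(\epsilon_i/(L_0+L_1))$. These are eventually at most $\epsilon_i$. The size is at most $(1+o(1))L_0L_1/\kappa(\alpha,\beta)$.

(iii) By (i) and Lemma 1(b), $\kappa_\gamma S\ge L(L-\ln4)\ge(L-\ln4)^2$.

For the upper bound take $A=B=L+\ln(20(L+s))$. Lemma 1(c) gives $s=t$ and
$$T(f-\alpha s)\le\Big(\frac{2As}{\kappa_\gamma}+1\Big)\frac{\kappa_\gamma}{s}\le2A+s.$$
Since $A\ge2$, we have $H(A)\ge e^A/2$. Since $\ln(20y)\le3y$ for $y\ge1$, we have $A\le4L+3s$. Both error rates are therefore at most
$$(4A+2s)e^{-A}\le\epsilon\cdot\frac{16L+14s}{20(L+s)}\le\epsilon.$$
Finally, $A+2s\le L+\ln L+3+3s$ and $s<2\lambda$, so the size bound of Theorem 1 gives (3). ∎

The hypotheses in part (i) can be made deterministic for any booster that forms its distributions by reweighting according to labels and earlier predictions. Let an example contain an infinite sequence of independent noisy copies of its label, and answer each call with an unused coordinate. The read-once condition then supplies the independence along each path.

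## 6 Standard weak learners and noise

**6.1 Balancing with negligible loss** Lemma 2 of [16] turns standard advantage $\gamma$ into two-sided advantage $\gamma/2$. That loss would change the exponent. We avoid it with a few more calls, using a two-strategy case of the minimax argument for boosting [12].

**Lemma 2.** *Let $0<\zeta<\gamma$. On any distribution, $\lceil\log_2(1/\zeta)\rceil$ calls to a standard weak learner with advantage $\gamma$ yield a hypothesis with two-sided advantage $\gamma-\zeta$. It is a random choice between two hypotheses, each returned by the learner or constant.*

*Proof.* If one class has mass zero, a constant suffices. Otherwise let $\mathcal D_\pi=\pi\mathcal D^++(1-\pi)\mathcal D^-$. We maintain $\pi_0<\pi_1$ and hypotheses $h_0,h_1$ such that:

- $h_i$ has error at most $\frac12-\gamma$ on $\mathcal D_{\pi_i}$;
- the false negative rate of $h_0$ is at least its false positive rate, and the reverse holds for $h_1$.

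Initially $\pi_i=i$ and $h_i$ is the constant $i$. At each step, call the learner at the midpoint of $[\pi_0,\pi_1]$. Replace one endpoint and its hypothesis, according to which error rate of the answer is larger.

At the end $\pi_1-\pi_0\le\zeta$, so both hypotheses have error at most $\frac12-\gamma+\zeta$ on $\mathcal D_{\pi_0}$. Some mixture of them has equal error rates. That common rate equals its error on $\mathcal D_{\pi_0}$, which is at most $\frac12-\gamma+\zeta$. ∎

**Theorem 4.** *Let $0<\gamma<\frac12$ and $0<\epsilon\le\frac14$. With node labels as in Section 2, the optimal size of a read-once program for boosting a standard weak learner with advantage $\gamma$ to error rates at most $\epsilon$ satisfies (3).*

*Proof.* A two-sided weak learner is also a standard one, so the lower bound carries over. For the upper bound, combine Lemma 2 with Theorem 3(iii) at advantage $\gamma-\zeta$, and let $\zeta\to0$. The bound is continuous in $\gamma$ because $\kappa$ is finite and convex on $(0,1)^2$. ∎

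Convexity also makes $\kappa$ locally Lipschitz. For fixed $\gamma$, taking $\zeta=1/L$ therefore changes the size bound by a factor $1+O(1/L)$ and uses $O(\log L)$ calls per node.

**6.2 A noise-tolerant version of `RaceBoost`** An example's route does not depend on its observed label, so the method of [14, 16] for handling noise still applies. Suppose labels are flipped independently at a known rate $\eta$. A *noise-tolerant* weak learner achieves standard advantage $\gamma$ with respect to $c$ at any noise rate below $1/2$. We keep the assumption of exact probabilities, as in Section 7.1 of [16].

**Theorem 5.** *Let $\tau>0$ and $\eta+\tau<\frac12$. Suppose every call to a noise-tolerant weak learner achieves advantage $\gamma$. Then $O(\gamma^{-3}\log^2(1/\tau))$ nodes, with one call each, suffice to reach error at most $\eta+\tau$ with respect to $c$.*

*Proof.* Use the graph from Theorem 3(iii) with advantage $\gamma/2$ and $\epsilon=\tau/3$. By Lemma 1(c), its size $S$ has the stated order. Turn a node into a sink, labeled with its majority class, in either of two cases: its mass is below $\tau/(3S)$, or its minority class has conditional mass below $\eta+\tau/3$.

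At any other node, Lemma 7 of [14] (Lemma 6 in [16]) applies. It simulates, by rejection and relabeling, the version of the node's distribution in which both classes have equal mass, with a uniform noise rate at most $\frac12-\frac\tau6$. Call the weak learner on this distribution. By Lemma 2 of [16], mixing its answer with a constant gives two-sided advantage $\gamma/2$.

The two kinds of new sinks contribute at most $\tau/3$ and $\eta+\tau/3$ to the error. By the last sentence of Theorem 1, the original sinks contribute at most $\tau/3$. ∎

## 7 Hypothesis testing with limited size and memory

We now wish to decide whether independent samples come from $P$ or from $Q$. The *error* of a procedure is the larger of its two error probabilities.

**7.1 Programs of a given size** Suppose each internal node draws a fresh sample and uses an arbitrary measurable function of it to choose an outgoing edge. Let $\epsilon(S)$ be the infimum of the error over programs of size at most $S$.

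**Theorem 6.** *Suppose $P\ne Q$ and $\kappa(P,Q)<\infty$; the latter holds if both relative entropies are finite. Then $\epsilon(S)\ge\frac14e^{-\sqrt{\kappa(P,Q)S}}$ for every $S$, and*
$$\lim_{S\to\infty}\frac{\ln(1/\epsilon(S))}{\sqrt S}=\sqrt{\kappa(P,Q)}.$$

*Proof.* A set of outgoing edges corresponds to an event about one sample, so $\kappa(P_v,Q_v)\le\kappa(P,Q)$. If a program has error at most $e^{-L}\le\frac14$, then Theorem 2 and Lemma 1 give $(L-\ln4)^2\le\kappa(P,Q)S$. This is the first claim.

For the other direction, choose an event $E$ whose rates $\alpha=Q(E)$ and $\beta=1-P(E)$ make $\kappa(\alpha,\beta)$ positive and arbitrarily close to $\kappa(P,Q)$. By Lemma 1, $\alpha,\beta>0$ and $\alpha+\beta<1$. Test for $E$ at every node of the program in Theorem 3(ii). This gives error at most $e^{-L}$ with size $(1+o(1))L^2/\kappa(\alpha,\beta)$. ∎

**7.2 Machines with a given number of states** An *$(n,w)$-machine* has $w$ states and reads $n$ samples in order. Its next state is a function of the current state, the sample and the time. Its answer is a function of the final state. Let $\epsilon(n,w)$ be the least error of such a machine.

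**Theorem 7.** *Let $P\ne Q$ be fixed distributions with full support on $K$ letters. There is a constant $C$ with $\kappa(P,Q)\le C\le(K-1)\kappa(P,Q)$ such that*
$$\ln(1/\epsilon(n,w))=(1+o(1))\sqrt{C\,nw}$$
*whenever $n\to\infty$, $w/\log n\to\infty$ and $w/n\to0$. In particular, $C=\kappa(P,Q)$ for coins.*

A machine is a program with $nw$ internal nodes, so Theorem 2 limits its accuracy. The work lies in the construction, which must fit an efficient program into an $n\times w$ rectangle with almost no waste.

Call a program *layered* if every edge leads to the next layer or to a sink. Call $c>0$ *attainable* if there is a sequence of layered programs, with $\sigma$ internal nodes in $d$ layers and error at most $e^{-\ell}$, along which
$$\ell\to\infty,\qquad d/\sigma\to0,\qquad\ell^2/\sigma\to c.$$

**Lemma 3.** *If $c$ is attainable, then $\ln(1/\epsilon(n,w))\ge(1-o(1))\sqrt{cnw}$ in the range of Theorem 7.*

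*Proof.* Fix $0<\rho<1/10$. Fix a layered program $\Pi$ from the sequence with $\ell\ge2/\rho$, $d\le\rho^3\sigma$ and $\ell^2/\sigma\ge(1-\rho)c$. We build the machine in two steps, using integer parameters $m,N,k$.

*Step 1.* Run $\Pi$ repeatedly until one answer has occurred $N$ times. This uses an $N\times N$ grid of counts, with a copy of $\Pi$ at each grid point. Its error $\delta$ satisfies
$$3\delta\le3\cdot2^{2N-1}e^{-N\ell}\le e^{-N(\ell-2)}.$$

Schedule the $2N-1$ antidiagonals of the grid one after another. Within an antidiagonal, assign starting times to the copies at the rate of $m$ per step. The machine waits at its current grid point, ignoring samples, until that copy's starting time. An antidiagonal with $r$ points takes at most $r/m+d$ steps, so the total time is at most $N^2/m+2Nd$.

At any time, at most $m$ copies are scheduled to be in any given layer of $\Pi$. The running copies therefore need at most $m\sigma$ states. Waiting on the current or next antidiagonal needs at most $2N$ states, and the final answers need two.

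*Step 2.* A majority of three runs is computed by a $2\times2$ grid of counts. Give its four points consecutive time slots in topological order. During a slot the machine is inside the current run, or waiting at one of the other three points, or holding one of two answers. Thus the time is multiplied by four and the number of states grows by at most five. An error $\delta$ becomes at most $3\delta^2$, so the bound on $3\delta$ is squared.

Applying Step 2 recursively $k$ times to the machine of Step 1 gives
$$\text{time}\le4^k\Big(\frac{N^2}m+2Nd\Big),\qquad\text{states}\le m\sigma+2N+2+5k,\qquad\text{error}\le e^{-2^kN(\ell-2)}.$$

Set $m=\lfloor(1-3\rho)w/\sigma\rfloor$ and $R=\sqrt{nm/(1+\rho)}$. Since $w=o(n)$, we have $R/w\to\infty$. For large $n$ we can therefore choose $k\ge0$ with $\rho w/2<R/2^k\le\rho w$. Put $N=\lfloor R/2^k\rfloor$.

Then $k=O(\log n)=o(w)$, so for large $n$ there are at most $w$ states. Also $dm\le\rho^3w$ and $N\ge\rho w/3$, which give $2dm/N\le6\rho^2\le\rho$. The time is consequently at most $(1+\rho)(2^kN)^2/m\le n$. Finally,
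$$2^kN(\ell-2)\ge(1-o(1))(1-\rho)R\ell\ge(1-O(\rho)-o(1))\sqrt{cnw}.$$
Since $\rho$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 7.* Let $C$ be the supremum of the attainable numbers. A node needs at most $K$ outgoing edges, so a program with $\sigma$ internal nodes has size at most $(K-1)\sigma$. Theorem 6 then gives $C\le(K-1)\kappa(P,Q)$.

On a finite alphabet some event attains $\kappa(P,Q)$. The programs built from it in Theorem 6 are layered, with $d=O(\ell)$ and $\sigma=(1+o(1))\ell^2/\kappa(P,Q)$. Hence $C\ge\kappa(P,Q)$.

Consider any sequence of pairs $(n,w)$ in the stated range, and put $\ell=\ln(1/\epsilon(n,w))$. Lemma 3 gives $\liminf\ell^2/(nw)\ge C$, and in particular $\ell\to\infty$. An optimal machine is itself a layered program with $\sigma=nw$ and $d=n$, so $d/\sigma=1/w\to0$. The ratio $\ell^2/(nw)$ is bounded by Theorem 6, and each of its limit points is attainable. Thus $\limsup\ell^2/(nw)\le C$. ∎

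## 8 Conclusion

A suitably chosen parallelogram in the martingale boosting grid has the best error exponent of any read-once program, at every advantage. Three questions remain. For fixed $\gamma$, the bounds in (3) leave a factor of order $\sqrt S$ in the error itself. We have not identified the constant in Theorem 7 for alphabets of three or more letters. We also do not know whether Theorem 5 is optimal when $\tau$ is much smaller than $\eta$.

## A Properties of the function $\kappa$

We prove Lemma 1. Write
$$G(s,t)=st-tf_\alpha(s)-sf_\beta(t)=(s-f_\alpha(s))(t-f_\beta(t))-f_\alpha(s)f_\beta(t).$$
We use the bounds $\alpha s\le f_\alpha(s)\le s$ and $s-f_\alpha(s)\le\ln(1/\alpha)$, valid for $s\ge0$.

*Part (a).* The function $f_\alpha(s)$ is nondecreasing and concave in $\alpha$. Hence $G$ is nonincreasing and convex in $(\alpha,\beta)$, and so is its supremum. The claim about vanishing follows from $G(s,t)\le st(1-\alpha-\beta)$ and $G(s,s)=s^2(1-\alpha-\beta)+O(s^3)$.

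*Part (b).* The second expression for $G$ gives $G\le L_0L_1$. For the lower bound take $(s,t)=(L_0,L_1)$, where $f_\alpha(s)$ and $f_\beta(t)$ are at most $\ln2$.

If $\alpha,\beta>0$, then $G\le t(L_0-\beta s)$ and $G\le s(L_1-\alpha t)$. So $G$ is positive only on a bounded set. It vanishes on the axes, and therefore a positive supremum is attained at some $s,t>0$. If $\alpha=0$ and $\beta<1$, then $G=s(t-f_\beta(t))$ is unbounded. The case $\beta=0$ is symmetric.

*Part (c).* Let $f=f_q$ and $\operatorname{logit}y=\ln\frac y{1-y}$. Then $\operatorname{logit}f'(u)=u-\lambda$ and $f''=f'(1-f')$. Put $m(s)=f(s)/s=\int_0^1f'(rs)\,dr$. By the concavity of $y(1-y)$,
$$0<m'(s)=\int_0^1rf''(rs)\,dr<\int_0^1f'(rs)(1-f'(rs))\,dr\le m(s)(1-m(s)).$$
Thus $\operatorname{logit}m$ has derivative strictly between 0 and 1.

At a maximizer of $G$, stationarity gives $f'(s)=1-m(t)$ and $f'(t)=1-m(s)$. Taking logits and subtracting yields
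$$s-t=\operatorname{logit}m(s)-\operatorname{logit}m(t),$$
which forces $s=t$. With $\theta=s/2$,
$$G(s,s)=s(s-2f(s))=-4\theta\ln(\cosh\theta-2\gamma\sinh\theta).$$
This proves $\kappa(q,q)=\kappa_\gamma$. The expression is positive exactly for $0<\theta<\lambda$, so $s<2\lambda$.

At the maximizer, $sf'(s)-f(s)=s-2f(s)=\kappa_\gamma/s\le s$. Moreover,
$$\begin{aligned}
\big(sf'(s)-f(s)\big)-\big(f(s)-qs\big)&=\int_0^s(2u-s)f''(u)\,du\\
&=\int_{s/2}^s(2u-s)\big(f''(u)-f''(s-u)\big)\,du.
\end{aligned}$$
The function $f''(u)$ decreases with $|u-\lambda|$. Since $s/2<\lambda$, we have $|u-\lambda|\le|s-u-\lambda|$ for $u\ge s/2$. The last integral is therefore nonnegative, which gives $f(s)-qs\le\kappa_\gamma/s$.

Taking $\theta=\lambda/2$ gives $\kappa_\gamma\ge-\lambda\ln(1-4\gamma^2)\ge16\gamma^3$. As $\gamma\to0$, uniformly for $0<\theta<\lambda$, we have
$$G(2\theta,2\theta)=8\gamma\theta^2-2\theta^3+O(\gamma^5).$$
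The cubic has maximum $512\gamma^3/27$, attained at $\theta=8\gamma/3$.

*Part (d).* Let $D$ bound both relative entropies, and consider an event with rates $\alpha+\beta<1$. Data processing shows that both $(1-\beta)\ln(1/\alpha)$ and $(1-\alpha)\ln(1/\beta)$ are at most $D+\ln2$. In particular $\alpha,\beta>0$.

If $\alpha,\beta\le\frac12$, part (b) gives $\kappa(\alpha,\beta)\le4(D+\ln2)^2$. If $\beta>\frac12$, then $\ln(1/\beta)\le2(1-\beta)$, and part (b) gives $\kappa(\alpha,\beta)\le2(D+\ln2)$. The case $\alpha>\frac12$ is symmetric. ∎
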